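# The Price and the Complexity of a Hard Duration Limit for Restocking on a Fixed Vehicle Tour

Claude

*Autonomous unpublished manuscript*

## Abstract

Erera, Morales and Savelsbergh showed that a hard limit on the duration of a tour with stochastic demands can be checked efficiently under detour-to-depot recourse, and they observed that the limit adds little expected travel time. We determine how far these findings extend when one vehicle on a fixed tour may use any restocking policy. If the limit is $1+\varepsilon$ times the smallest duration that can be guaranteed, the worst-case ratio between the optimal expected durations with and without the limit is $1/\sqrt{2\varepsilon}+O(1)$. We also classify the complexity of exact optimization, with travel times encoded in binary, for every fixed capacity and every fixed rational distribution of i.i.d. demands on an interval of integers below the capacity. The problem is polynomial if failure locations do not depend on the demands. Otherwise it is PSPACE-complete, even on a line. Both results hold with and without split deliveries.

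## 1 Introduction

In the vehicle routing problem with stochastic demands, a vehicle follows a planned tour and learns each demand on arrival. When its load runs short, it must return to the depot. The length of the working day is therefore random, although regulations and contracts often bound it.

Erera, Morales and Savelsbergh (2010) require each tour to meet a duration limit for every demand realization. They study *detour-to-depot* recourse, in which the vehicle returns when it runs short, and reach two encouraging conclusions. First, the maximum duration of a tour can be computed in time polynomial in the number of customers and the capacity. Second, the limit raises expected travel time by less than 9% in their experiments, although it often requires more vehicles.

The natural way to improve on their policy is to allow *preventive restocking*, so that the vehicle may visit the depot between any two customers. Without a duration limit, the best such policy for a given tour is found by a simple dynamic program. In this paper, we ask what the best policy can achieve under a hard limit, and whether it can be computed.

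Our first result gives the price of the limit up to an additive constant. Suppose the limit is $1+\varepsilon$ times the smallest duration that any policy can guarantee on the tour. Let $\rho(\varepsilon)$ be the supremum, over all instances, of the factor by which the limit raises the optimal expected duration. We prove that

$$\frac1{\sqrt{2\varepsilon}}-\frac14\;\le\;\rho(\varepsilon)\;\le\;\frac1{\sqrt{2\varepsilon}}+33 .$$

The lower bound uses equally spaced customers on a road, with independent, identically distributed (i.i.d.) and highly skewed demands. A variant gives $1/(2\sqrt\varepsilon)-1/4$ however the customers are ordered. The upper bound comes from an explicit policy.

Our second result is a dichotomy. Fix the capacity and a rational distribution on an interval of integers below it, and let demands be i.i.d. with this distribution. Unless the locations of failures are independent of the demands, exact optimization under the limit is PSPACE-complete, even on a line. This holds, for example, when the vehicle carries two items and each customer orders one with probability $1/2$. It also holds for every capacity and distribution in the experiments of Erera et al. Thus preventive restocking and hard limits are each tractable, while their combination is not unless P = PSPACE.

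Both results concern a single vehicle, so they do not contradict experiments in which the fleet may grow. The hardness result concerns exact solutions and uses travel times encoded in binary.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 determines the price of the limit, Section 5 proves the dichotomy, and Section 6 lists open questions.

## 2 Related Literature

Three lines of research bear on our results:

1. restocking without a duration limit;
2. stochastic routing with duration constraints;
3. Markov decision processes with worst-case guarantees.

Optimal restocking on a fixed tour goes back to Yee and Golden (1980). Yang et al. (2000) show that an optimal policy compares the load with one threshold per customer. Bertazzi and Secomandi (2020) bound the worst-case benefit of restocking over detour-to-depot recourse, and our Lemma 2 is a comparison of this kind. Zhao and Xiao (2026) compare fixed-order policies with fully adaptive routing and obtain the tight ratios 2 and 3 for split and unsplit deliveries. These guarantees do not involve a hard duration limit.

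After Erera et al. (2010), Mendoza et al. (2016) and Florio et al. (2021) develop algorithms for probabilistic duration constraints. Goodson et al. (2016) use restocking within rollout policies under a duration limit, in a model where demand may go unserved. We know of no earlier tight bound on the price of a hard limit for restocking, and of no earlier classification of the complexity of that problem.

Bruyère et al. (2014) minimize expected cost subject to a worst-case bound in general decision processes. They give a pseudopolynomial algorithm and prove NP-hardness. Their reduction ends with an attractive gamble that is permitted only when the accumulated cost is small, and we borrow that device. Haase and Kiefer (2015) prove that maximizing the probability of staying within a budget is PSPACE-complete for acyclic processes. Their reduction chooses the transition probabilities to suit the instance. In our problem the probabilities and the available actions are fixed beforehand, so a different construction is needed.

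The policy of Section 4 accumulates slack against a safe default, as conservative bandit algorithms do (Wu et al., 2016). Its analysis uses an exponential supermartingale in the manner of Kingman (1964).

## 3 Restocking on a Fixed Tour with a Duration Constraint

A vehicle of integer capacity $Q$ leaves the depot $0$ full, serves customers $1,\dots,n$ in order, and returns. Travel times $l(i,j)\ge0$ satisfy the triangle inequality. They need not be symmetric, and customers may share a location. The tour has length $L>0$.

As in Erera et al., the demands $d_i$ are independent, and $d_i$ takes every integer value in $[\underline d_i,\bar d_i]$, and no other value, with positive probability. Here $\underline d_i\ge0$ and $0<\bar d_i<Q$. Define

$$w_i=l(i,0)+l(0,i),\qquad c_i=l(i,0)+l(0,i+1)-l(i,i+1)\quad(1\le i<n),$$

and put $c_0=c_n=0$. The triangle inequality and a telescoping sum give

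$$0\le c_{i-1},\,c_i\le w_i,\qquad \sum_{i=1}^n(w_i-c_{i-1})=\sum_{i=1}^n(w_i-c_i)=L. \tag{1}$$

If the vehicle reaches $i$ with load $q\ge d_i$, its load becomes $q-d_i$. Otherwise a *failure* occurs, and the vehicle makes a round trip to the depot that takes time $w_i$. Its load after service is then $q+Q-d_i$ in the *splittable* model and $Q-d_i$ in the *non-splittable* model.

**Definition 1 (Restocking policy)** *After serving customer $i<n$, a policy uses $d_1,\dots,d_i$ to choose between proceeding directly and restocking on the way to $i+1$. Restocking adds time $c_i$ and restores the load to $Q$.*

A *refill* is a failure or a restock. The duration of a run is $L$ plus the time added by refills. Detour-to-depot is the policy that always proceeds.

A policy is *feasible* for the limit $D$ if its duration is at most $D$ for every realization. Let $Z(D)$ be the least expected duration of a feasible policy, or $\infty$ if there is none. Let $D_{\min}$ be the least limit that admits a feasible policy. For each delivery model, define

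$$\rho(\varepsilon)=\sup_{\text{instances}}\frac{Z((1+\varepsilon)D_{\min})}{Z(\infty)} .$$

Finally, let $H(d)$ be the least duration attainable when the realization $d$ is known in advance. Then

$$H(\bar d)\le D_{\min},\qquad \mathbf E[H(d)]\le Z(\infty). \tag{2}$$

## 4 The Price of the Duration Constraint

Fix $\varepsilon>0$ and write $A=1/\sqrt{2\varepsilon}$.

### 4.1 Tours on which every restock is forced

**Lemma 1** *Let $Q=(n+1)^2$, let every demand have support $\{n+1,\dots,Q-1\}$, and suppose $w_{i+1}=c_i+2$ for $1\le i<n$. Then $D_{\min}=\sum_i w_i$. For $D_{\min}\le D<D_{\min}+2$, the only feasible policy restocks after every customer $i<n$.*

*Proof.* Always restocking has duration $L+\sum_i c_i=\sum_i w_i$. For any other policy, take a realization on which it first proceeds after customer $i$, and set all later demands to $Q-1$.

We claim that the load after serving $j\ge i$ is at most $Q-(n+1)+(j-i)$. This holds for $j=i$. For $j<n$ the bound is less than $Q-1$, so the vehicle either restocks after $j$ or fails at $j+1$. Its next load is then $1$ or one more than its present load, which proves the claim.

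Each step from $j$ to $j+1$ therefore adds $c_j$ or $w_{j+1}=c_j+2$, and the step from $i$ adds the latter. The duration is at least $\sum_i w_i+2$. $\square$

**Proposition 1** *In both models, $\rho(\varepsilon)\ge A-1/4$, even for i.i.d. demands on a line. There are also instances with ratio at least $1/(2\sqrt\varepsilon)-1/4$ in which all orders of the customers are equivalent.*

*Proof.* Use the demands of Lemma 1, and let the probability of the value $n+1$ tend to one. Since $n(n+1)\le Q$, the expected duration of detour-to-depot tends to $L$. If $\varepsilon D_{\min}<2$, the ratio therefore tends to $D_{\min}/L$.

Place the depot at the origin and customer $i$ at position $i$. Then $w_i=2i$, $c_i=2i$ for $i<n$, $L=2n$ and $D_{\min}=n(n+1)$. Choose the largest $n\ge1$ with $\varepsilon n(n+1)<2$. Since $(n+3/2)^2>(n+1)(n+2)\ge2/\varepsilon$, the limiting ratio $(n+1)/2$ exceeds $A-1/4$.

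For the second claim, join the depot to a hub by an edge of length $n$, and join each customer to the hub by an edge of length $1$. In every order, $w_i=2n+2$, $c_i=2n$ for $1\le i<n$, $L=4n$ and $D_{\min}=2n(n+1)$. Choose the largest $n\ge1$ with $\varepsilon n(n+1)<1$ and argue as before.

In either case, if no such $n$ exists, the claimed bound is less than one. $\square$

### 4.2 A matching policy for non-splittable demands

In this subsection deliveries are non-splittable, and $d$ may have *any* joint distribution on the integer vectors with $0\le d\le\bar d$. We will need this generality for split deliveries.

A set $C\subseteq\{1,\dots,n-1\}$ *covers* $d$ if it meets $\{a,\dots,b-1\}$ whenever $d_a+\dots+d_b>Q$. Let $C(d)$ be a cover that minimizes $\sum_{i\in C}c_i$, and let $R(d)$ be this minimum. When demands are known, a failure at $i$ can be replaced by a restock after $i-1$ at no extra cost. Hence $H(d)=L+R(d)$.

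**Lemma 2** *Under any policy, failures add at most $L+R(d)$ to the duration.*

*Proof.* Consider a failure at $b$, and let $a$ be the first customer served from the load that ran short. Some $i\in C(d)$ satisfies $a\le i<b$. By (1),

$$w_b\le c_i+\sum_{j=i+1}^{b}(w_j-c_{j-1}).$$

Different failures use different elements $i$ and disjoint ranges of $j$. Summing and applying (1) proves the lemma. $\square$

We take the optimal plan for $\bar d$ as a default. Write $C(\bar d)=\{i_1<\dots<i_K\}$, and put $i_0=0$ and $i_{K+1}=n$. *Segment* $k$, for $0\le k\le K$, consists of customers $i_k+1,\dots,i_{k+1}$. Define

$$h_k=c_{i_k},\qquad r_k=\max\{w_i: i\text{ in segment }k\}-h_k\ \ge0 .$$

Thus $h_k$ is the cost of a planned restock, and $r_k$ bounds what can be lost by skipping it.

**Lemma 3** $\sum_k h_kr_k\le L^2/2$.

*Proof.* As in Lemma 2, $r_k$ is at most the sum of $w_j-c_{j-1}$ over segment $k$. Hence $\sum_k r_k\le L$. Also $h_0=0$ and $h_{k+1}\le w_{i_{k+1}}\le h_k+r_k$. Therefore $\sum_k h_kr_k\le\sum_{j<k}r_jr_k\le L^2/2$. $\square$

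Assume $D\ge(1+\varepsilon)H(\bar d)$. Our policy restocks only after customers $i_1,\dots,i_K$. Let $t_k$ be the time added by refills up to the end of service at $i_k$, and define the *slack*

$$s_k=D-L-t_k-\sum_{j=k}^K h_j\qquad(1\le k\le K+1).$$

Every segment has total demand at most $Q$. It therefore contains at most one failure, and none if the vehicle enters it full. In particular,

$$s_1=D-H(\bar d)\ge\varepsilon\sum_k h_k. \tag{3}$$

Restocking after $i_k$ gives $s_{k+1}=s_k$. Proceeding gives $s_{k+1}=s_k+h_k$ if segment $k$ has no failure, and $s_{k+1}\ge s_k-r_k$ otherwise.

At $i_k$, let the *window* $J_k$ consist of the customers already served from the current load, together with segment $k$. Proceeding leads to a failure in segment $k$ exactly when the total demand $d(J_k)$ exceeds $Q$. Put

$$p_k=\Pr[d(J_k)>Q\mid d_1,\dots,d_{i_k}],\qquad v_k=\sum_{i\in J_k}(2w_i-c_{i-1}-c_i),$$

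with $p_k=1$ on histories of probability zero. The quantity $v_k$ is the total variation of the sequence $c_0,w_1,c_1,\dots,w_n,c_n$ over the window. Since $h_k$ is one of the terms in that part of the sequence,

$$r_k\le v_k,\qquad c_i\ge h_k-v_k\quad(i\in J_k). \tag{4}$$

**Definition 2 (Guarded skipping)** *Let $\tau=L\sqrt{\varepsilon/2}$ and $\eta=4/(A+32)\le1/8$. Restock after $i_k$ if and only if at least one of the following holds:*

*Type I: $v_k>h_k/2$.*

*Type II: $p_k>\eta$.*

*Type III: $r_k>\min\{\tau,s_k\}$.*

*Each restock is assigned the first type that applies.*

The Type III condition keeps the slack nonnegative. The duration $D-s_{K+1}$ is therefore at most $D$ for every $d\le\bar d$. The main step in the analysis is to show that the slack seldom falls much below its initial value.

**Lemma 4** *Let $X=s_1-\min_k s_k$. Under guarded skipping, $\mathbf E[X]\le2\eta\tau$.*

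*Proof.* Define

$$X_k=s_1-\min_{j\le k}s_j,\qquad Y_k=s_k-\min_{j\le k}s_j,\qquad M_k=X_k+2\eta\tau e^{-Y_k/\tau}.$$

We show that $M_k$ is a supermartingale. A restock leaves it unchanged. If the vehicle proceeds, then $u=r_k/\tau\le1$ and $p_k\le\eta$, and $h_k\ge2r_k$ by (4).

If no failure follows, then $X_{k+1}=X_k$ and $Y_{k+1}\ge Y_k+2r_k$. If a failure follows, then $Y_{k+1}\ge Y_k-r_k$ and

$$X_{k+1}-X_k\le(r_k-Y_k)^+\le r_k(1-Y_k/\tau)^+\le r_ke^{-Y_k/\tau}.$$

The conditional expectation of $M_{k+1}-M_k$ is thus at most

$$\tau e^{-Y_k/\tau}\Big(p_ku+2\eta\big[p_k(e^u-1)-(1-p_k)(1-e^{-2u})\big]\Big).$$

On $[0,1]$ we have $e^u-1\le2u$ and $1-e^{-2u}\ge6u/7$. Since $p_k\le1/8$, the square bracket is at most $u/4-3u/4=-u/2$. The whole expression is therefore nonpositive, and $\mathbf E[X]\le\mathbf E[M_{K+1}]\le M_1=2\eta\tau$. $\square$

**Proposition 2** *If $D\ge(1+\varepsilon)H(\bar d)$, guarded skipping never exceeds $D$, and its expected duration is at most $(A+33)\,\mathbf E[H(d)]$.*

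*Proof.* Among the windows $J_k$ at which the policy restocks, each customer appears at most twice: once as a customer already served, and once as a member of segment $k$. By (1), the values $v_k$ of these windows sum to at most $4L$. Type I restocks therefore cost at most $8L$.

Consider a Type II restock with $d(J_k)>Q$. Its window contains some $i\in C(d)$, and (4) gives $h_k\le2c_i$. Each $i$ is used at most twice, so

$$\sum_{k\text{ of Type II}}h_k\,\mathbf 1[d(J_k)>Q]\le4R(d).$$

The type is determined by the history at $i_k$, and for Type II the indicator has conditional expectation greater than $\eta$. The expected cost of Type II restocks is thus at most $4\mathbf E[R(d)]/\eta=(A+32)\mathbf E[R(d)]$.

For Type III there are two cases. If every $s_k$ is at least $\tau$, each such restock has $r_k>\tau$. By Lemma 3, these restocks cost at most $L^2/(2\tau)=\tau/\varepsilon$. Otherwise $s_1<\tau+X$, and by (3) all planned restocks together cost less than $(\tau+X)/\varepsilon$. In both cases the cost is at most $(\tau+X)/\varepsilon$. Since $\tau/\varepsilon=AL$, Lemma 4 bounds its expectation by $AL(1+2\eta)\le(A+8)L$.

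Adding the tour length and the bound of Lemma 2 gives an expected duration of at most

$$(A+18)L+(A+33)\mathbf E[R(d)]\le(A+33)\mathbf E[H(d)].\qquad\square$$

### 4.3 The price in both models

**Theorem 1** *For every $\varepsilon>0$, with splittable or non-splittable deliveries,*

$$\frac1{\sqrt{2\varepsilon}}-\frac14\le\rho(\varepsilon)\le\frac1{\sqrt{2\varepsilon}}+33 .$$

*Proof.* By (2) and Propositions 1 and 2, it remains to extend Proposition 2 to split deliveries.

Replace customer $i$ by $\bar d_i$ customers at the same location, the $j$-th with demand $\mathbf 1[j\le d_i]$. The two delivery models coincide on this instance. Every original run can be reproduced in it with the same duration, so $H$ does not increase. Proposition 2 allows dependent demands, so it gives a policy with the required bounds for a *virtual* vehicle on the new instance.

On seeing $d_i$, the real vehicle simulates the virtual one through all copies of $i$, including the decision after the last copy. Each virtual refill there costs $w_i$, except that a restock after the last copy costs $c_i$. We maintain the following invariant: on arrival at a customer, the real load $q$ is at least the virtual load $q'$, and the real vehicle has spent no more time.

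Suppose the real vehicle does not fail at $i$. It restocks if the virtual vehicle refilled at all, and proceeds otherwise.

Suppose it fails. Then $d_i>q'$, so the virtual vehicle also paid $w_i$ for a refill. If that was its only refill, its load is at most $q'+Q-d_i\le q+Q-d_i$, and the real vehicle proceeds. Otherwise the virtual vehicle paid at least $w_i+c_i$, and the real vehicle restocks.

No restock is needed after customer $n$. The invariant is preserved in every case, so the real duration never exceeds the virtual one. $\square$

**Example:** Take 13 customers on the line of Proposition 1, so that $L=26$ and $D_{\min}=182$. A limit 1% above $D_{\min}$ still forces a restock between every two customers. The expected duration can then be arbitrarily close to seven times its unconstrained optimum.

## 5 The Complexity of Optimal Restocking

Fix a delivery model, a capacity $Q$, and a distribution $\mu$ with rational probabilities and support $\{\underline d,\dots,\bar d\}$, where $0<\bar d<Q$. Demands are i.i.d. with distribution $\mu$. The problem $\mathrm{RESTOCK}(Q,\mu)$ asks whether $Z(D)\le B$, given rational travel times and rationals $D$ and $B$, all in binary.

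**Definition 3** *The pair $(Q,\mu)$ is* predictable *if $\underline d=\bar d$ in the splittable model, or if $(\lfloor Q/\bar d\rfloor+1)\underline d>Q$ in the non-splittable model.*

For a predictable pair, a vehicle that starts full and keeps proceeding fails at the same customers under every realization. Every pair with $\bar d\ge2\underline d$ is unpredictable in both models. This includes the three test distributions of Erera et al.

Until Theorem 2, we assume that $(Q,\mu)$ is unpredictable. We first turn a tour into a sequence of simple gambles. We then show that the duration limit can impose an essentially arbitrary cost on their total, and we choose that cost to encode a quantified formula.

### 5.1 Blocks

Start with a full vehicle and always proceed. Let $m\ge2$ be the least integer for which the number of failures among the first $m$ customers is not constant. In the non-splittable model, $m=\lfloor Q/\bar d\rfloor+1$. In the splittable model $m$ exists because total demand $S$ causes $\max\{0,\lceil S/Q\rceil-1\}$ failures.

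The first $m-1$ customers cause a constant number $k$ of failures, and $k=0$ in the non-splittable model. If their total demand is $S$, they leave the load

$$q=(k+1)Q-S .$$

Let $\pi(q)=\Pr[d_m>q]$ and $p=\mathbf E[\pi(q)]$, so that $0<p<1$. The possible values of $q$ form an interval of integers. This interval contains a value below $\bar d$ and a value of at least $\underline d$, so it contains some $q^*$ with $\underline d\le q^*<\bar d$. Write

$$\pi(q^*)=a/b,\qquad 0<a<b\text{ integers}.$$

These constants depend only on the model, $Q$ and $\mu$.

For $0<c\le w$, a *block* $\langle c,w\rangle$ consists of $m-1$ customers at distance $c/2$ from the depot, followed by one customer at distance $w/2$ on the same side. We place consecutive blocks on opposite sides of the depot, so restocking between blocks is free. Within a block, a failure at the last customer costs $w$, and every other refill costs $c$.

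**Lemma 5** *On a tour made of blocks, every policy is dominated, realization by realization, by one that restocks between blocks and otherwise restocks only just before the last customer of a block with $c<w$.*

*Proof.* Simulate the given policy. Suppose it refills $j$ times within a block before reaching the last customer. It arrives there with load at most $(j+1)Q-S$. Also $j\ge k$, because $S>kQ$ whenever $k\ge1$.

The new policy serves the first $m-1$ customers with $k$ failures. If $j=k$, it proceeds with at least as much load as the given policy. If $j>k$, it restocks, and it arrives full at no greater cost. When $c=w$, omitting this restock risks only a failure of the same cost. The vehicle starts the next block full in every case. $\square$

We restrict attention to these policies. A block then adds the constant $kc$ and an *outcome*. If $c<w$, the policy sees $q$ and chooses between two options:

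- restock, with outcome $c$;
- proceed, with outcome $w$ with probability $\pi(q)$ and outcome $0$ otherwise.

If $c=w$, the outcome is $c\xi$, where $\xi$ is a Bernoulli($p$) variable. We call this a *coin block* of weight $c$. Demands in different blocks are independent, and the duration is a known constant $C_0$ plus the sum of the outcomes.

### 5.2 Prescribing the cost of elapsed time

The next lemma combines the usual digit encoding for subset sum with a symmetry that makes the constant term computable.

**Lemma 6** *Given $N$ and a Boolean circuit for a nondecreasing function $G:\{0,\dots,N\}\to\mathbb Z_{\ge0}$, one can compute in polynomial time positive integers $t_1,\dots,t_\ell,T$ and rationals $\gamma_0$ and $\gamma>0$ such that, for independent Bernoulli($p$) variables $\xi_j$,*

$$\Pr\Big[z+\sum_j t_j\xi_j>T\Big]=\gamma_0+\gamma G(z)\qquad(z=0,\dots,N).$$

*Proof.* Let $\kappa\ge1$ be the number of output bits of $G$. For $0\le y<2^\kappa$, put $f(y)=|\{z:G(z)>y\}|$. By monotonicity, $z+f(y)>N$ exactly when $G(z)>y$. Hence

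$$G(z)=|\{y:z+f(y)>N\}|. \tag{5}$$

Binary search gives a NAND circuit of polynomial size for $f$.

Mask this circuit with an additional input bit $\sigma$. Each gate now has three incoming wires, carrying $x,x',\sigma$, and outputs $\sigma\oplus\mathrm{NAND}(x\oplus\sigma,x'\oplus\sigma)$. For output bit $i$ of $f$, add a *reader* with incoming wires $x,\sigma$ and *payload* $2^i(x\oplus\sigma)$. If the other inputs are the bits of $y$, each added to $\sigma$ modulo two, the payloads sum to $f(y)$.

Call the inputs, gates and readers *nodes*. Their truth tables have two, eight and four rows respectively. Complementing all bits of a row gives another row of the same table. Introduce one variable $\xi_j$ for each row, and call the row *selected* if $\xi_j=1$. Define the following *discrepancies*:

- For a node, take the number of its selected rows, minus one.
- For a wire, take the sum of the output bits of the selected rows at its tail, minus the sum of the bits assigned to the wire by the selected rows at its head.

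List them as $\delta_1,\dots,\delta_J$, with the wires first and the nodes last. Each has absolute value at most $8$. Let $P$ be the total payload of the selected rows, and let $M$ be an integer greater than $N$ plus the total payload of all rows. Define $t_j$ and $T$ by the identity

$$\sum_j t_j\xi_j-T=M\sum_{i=1}^J10^i\delta_i+P-N .$$

The coefficient of any node exceeds the sum of the coefficients of all wires, so every $t_j$ is positive. So is $T$.

We have $|z+P-N|<M$. If some discrepancy is nonzero, the sign of $z+\sum_j t_j\xi_j-T$ is therefore that of the last nonzero discrepancy, whatever $z$ is. Let $\gamma_0$ be the probability that such a discrepancy exists and is positive.

All discrepancies vanish exactly when the selected rows describe one correct evaluation of the masked circuit. There are two such selections for each $y$, one for each value of $\sigma$. With $\nu$ nodes, each selection has probability $p^\nu(1-p)^{\ell-\nu}$. By (5), the claimed identity holds with $\gamma=2p^\nu(1-p)^{\ell-\nu}$.

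It remains to compute $\gamma_0$. The node discrepancies are independent shifted binomial variables. We can therefore compute the probability $P_0$ that they all vanish, and the probability $P_+$ that the last nonzero one exists and is positive. When they all vanish, complementing every selected row preserves probability and negates every wire discrepancy. Thus $\gamma_0=P_++(P_0-2^\kappa\gamma)/2$. $\square$

**Proposition 3** *Suppose we are given initial blocks with integer parameters, whose outcomes sum to $z\le N$, a circuit for $g:\{0,\dots,N\}\to\mathbb Z$, and integers $\Omega\ge\max|g|$ and $\Lambda\ge2\Omega$. In polynomial time, one can append blocks and compute $D$ and rationals $C$, $\omega>0$ and $\lambda>\Lambda$ with the following property. All decisions in the initial blocks are compatible with the limit $D$, and the optimal expected duration given $z$ is*

$$C+\omega\big(\lambda z+g(z)\big).$$

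*Proof.* Apply Lemma 6 to the nondecreasing function $G(z)=\Lambda z+g(z)+\Omega$. Append coin blocks of weights $t_1,\dots,t_\ell$. Let $z'=z+\sum_j t_j\xi_j$, which is at most $\Delta=N+\sum_j t_j$. End the tour with the block $\langle c,w\rangle=\langle b\Delta,(b+1)\Delta\rangle$, and set $D=C_0+T+w$.

Restocking in the last block is always feasible, because $z'+c\le w$. Proceeding is feasible exactly when $\pi(q)=0$ or $z'\le T$. The optimal expected outcome of this block is therefore $\theta_0+\theta\,\mathbf 1[z'>T]$, where

$$\theta_0=\mathbf E\big[\min\{c,\pi(q)w\}\big],\qquad \theta=\mathbf E\big[\mathbf 1[\pi(q)>0]\,(c-\pi(q)w)^+\big].$$

Since $a(b+1)<b^2$, we have $\pi(q^*)w<c$, and so $\theta>0$. Given $z$, the optimal expected duration is

$$C_0+z+p\sum_j t_j+\theta_0+\theta\big(\gamma_0+\gamma G(z)\big).$$

This has the required form, with $\omega=\theta\gamma$ and $\lambda=\Lambda+1/\omega$. $\square$

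**Example:** Take coin blocks of weights $(b+1)2^j$ for $0\le j<r$, followed by $\langle a,b\rangle$. Then $z=(b+1)t+y$, with $0\le t<2^r$ and $y\in\{0,a,b\}$. Put $g(z)=(-1)^t$ if $y=a$, and $g(z)=0$ otherwise. At load $q^*$ the two options in $\langle a,b\rangle$ have the same expected outcome. Restocking is therefore strictly better for odd $t$ and strictly worse for even $t$. On a tour whose size is polynomial in $r$, the optimal decision at one customer and one load switches $2^r-1$ times as the elapsed time grows.

### 5.3 Encoding a quantified formula

Deciding the truth of a quantified Boolean formula $\Psi=\mathsf Q_1x_1\cdots\mathsf Q_rx_r\,\psi(x_1,\dots,x_r)$ is PSPACE-complete (Stockmeyer and Meyer, 1973). We cannot simply let the policy choose the variables, because its decision in a block is usually dictated by the random load. Instead, coins choose the variables, and the policy's decisions evaluate the quantifiers.

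Define the constants

$$p_>=\Pr[\pi(q)>a/b],\qquad p_==\Pr[\pi(q)=a/b]>0.$$

Let $\zeta\in(0,1]$ be a rational lower bound on the nonzero values of $|b\pi(q)-a|$.

**Lemma 7** *Given $\Psi$, one can construct in polynomial time $2r$ blocks with integer parameters and outcome sum $z\le N$, a circuit for $g:\{0,\dots,N\}\to\mathbb Z$, positive integers $\Omega\ge\max|g|$ and $W$, and a rational $e_0$ such that, for every $\lambda>2\Omega/\zeta$,*

$$\min_{\text{policies}}\mathbf E[\lambda z+g(z)]=\lambda e_0-W\cdot\mathbf 1[\Psi\text{ is true}].$$

*Proof.* Put $\kappa_j=(2b+2)^{j-1}$ and $N=(2b+2)^r-1$. Round $j$ consists of the block $\langle a\kappa_j,b\kappa_j\rangle$ followed by a coin block of weight $(b+1)\kappa_j$. Its outcome is $\kappa_j(y_j+(b+1)x_j)$, where $y_j\in\{0,a,b\}$ and $x_j\in\{0,1\}$ is the coin. The digits of $z$ in base $2b+2$ thus record all pairs $(y_j,x_j)$.

For a history $h$ of the first $j$ pairs, let $u(h)\in\{0,1\}$ be the truth value of the formula that remains after $x_1,\dots,x_j$ are substituted. We give $h$ a label $(\alpha_h,\beta_h)$ and define

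$$V(h)=\alpha_h+\beta_hu(h).$$

The labels will be computed without knowing any value of $u$.

*Labels.* Suppose $h$ has $j-1$ pairs. Let $u_0,u_1$ stand for the truth values after setting $x_j=0$ and $x_j=1$. Then $u(h)=u_0u_1$ if $\mathsf Q_j$ is universal, and $u(h)=u_0+u_1-u_0u_1$ if it is existential. Let $\chi=\pm\beta_h$ be the coefficient of $u_0u_1$ in $V(h)$, and define the affine form

$$Y=\begin{cases}\chi(u_1-u_0)/p_= & \text{if }\chi\ge0,\\ \chi(u_0+u_1-1)/p_= & \text{if }\chi<0.\end{cases}$$

On $\{0,1\}^2$, the expression $p_=\min\{Y,0\}$ equals $\chi u_0u_1-\chi u_0$ in the first case and $\chi u_0u_1$ in the second. There is consequently a unique affine form $F$ in $u_0,u_1$ with

$$V(h)=F+p_>Y+p_=\min\{Y,0\}\qquad\text{on }\{0,1\}^2. \tag{6}$$

Assign $F$ to the outcomes $y_j=0$ and $y_j=b$, and assign $F+Y$ to $y_j=a$. If the form assigned to $y_j$ is $f+f_0u_0+f_1u_1$, give the extensions of $h$ by $(y_j,0)$ and $(y_j,1)$ the labels

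$$\big(f,\;f_0/(1-p)\big)\qquad\text{and}\qquad\big(f,\;f_1/p\big).$$

The average of $V$ over the coin $x_j$ is then the value of the assigned form.

Each label is obtained from its predecessor by one of finitely many fixed rational linear maps. Let the integer $\Gamma$ be a common denominator of their entries that also bounds their absolute row sums. Put $W=\Gamma^r$, and label the empty history $(0,-W)$. All label entries are then integers of absolute value at most $\Gamma^{2r}$.

If $z$ encodes a complete history $h$, put $g(z)=\alpha_h+\beta_h\psi(x_1,\dots,x_r)=V(h)$. Put $g(z)=0$ otherwise. This function is computable in polynomial time, and $|g|\le\Omega=2\Gamma^{2r}$.

*Optimal value.* Put $e_r=0$ and

$$e_{j-1}=e_j+\kappa_j\big(\mathbf E[\min\{a,b\pi(q)\}]+p(b+1)\big).$$

Consider a history $h$ of $j$ rounds with outcome sum $z_h$. We claim that $|V(h)|\le\Omega$, and that the optimal conditional value is $\lambda(z_h+e_j)+V(h)$. This holds for $j=r$.

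Assume the claim for $j$, and consider the decision in round $j$. Apart from a common term, the two options have values

$$\lambda\kappa_ja+F+Y\quad\text{(restock)},\qquad \lambda\kappa_jb\pi(q)+F\quad\text{(proceed)}.$$

Here $F$ and $F+Y$ are evaluated at the true values of $u_0,u_1$, and both lie in $[-\Omega,\Omega]$ by induction. If $\pi(q)\ne a/b$, the terms containing $\lambda$ differ by more than $2\Omega$. The optimal policy then restocks exactly when $\pi(q)>a/b$. If $\pi(q)=a/b$, those terms agree, and the policy obtains $F+\min\{Y,0\}$.

Averaging over $q$ and applying (6) gives the claimed value for $j-1$. Moreover, $V(h)$ is a convex combination of $F$ and $F+Y$, so $|V(h)|\le\Omega$. The case $j=0$ proves the lemma. $\square$

**Theorem 2** *In either delivery model, $\mathrm{RESTOCK}(Q,\mu)$ is solvable in polynomial time if $(Q,\mu)$ is predictable. Otherwise it is PSPACE-complete, even when all locations lie on a line. In that case it is also PSPACE-hard to decide whether restocking is optimal at a given customer, load and elapsed time.*

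*Proof.* For a predictable pair, the duration of a run depends only on where the vehicle restocks. A shortest path computation over consecutive restocking positions finds the best choice, which minimizes both the expected and the maximum duration.

In general, $Z(D)$ can be computed by depth-first recursion over histories, giving the value $\infty$ to runs that exceed $D$. The depth is $O(n)$ and all numbers have polynomial length, so the problem is in PSPACE.

For an unpredictable pair, apply Proposition 3 to the blocks of Lemma 7, with $\Lambda=\lceil2\Omega/\zeta\rceil$. This gives

$$Z(D)=C+\omega\big(\lambda e_0-W\cdot\mathbf 1[\Psi\text{ is true}]\big).$$

Taking $B=C+\omega(\lambda e_0-W)$ proves hardness.

For the last statement, apply the construction to a prenex form of

$$\exists x\,[(\neg x\wedge\Psi)\vee(x\wedge\neg\Psi')],$$

where $\Psi'$ is a copy of $\Psi$ on new variables and $x$ is quantified first. In the first round $\chi=W$, so $Y=W(u_1-u_0)/p_=$. The pair $(u_0,u_1)$ is $(1,0)$ if $\Psi$ is true and $(0,1)$ otherwise. Consider the vehicle that has proceeded through the first $m-1$ customers and has load $q^*$. Restocking is strictly better than proceeding if $\Psi$ is true, and strictly worse if $\Psi$ is false. $\square$

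The same proof works when each block lies on its own road leaving the depot. The given tour is then a shortest tour through the customers.

## 6 Conclusion

Preventive restocking cannot make a hard duration limit cheap on every tour. With relative slack $\varepsilon$, the worst-case price is $1/\sqrt{2\varepsilon}$ up to an additive constant, and an explicit policy attains this bound. Finding the exactly optimal policy is PSPACE-hard for every fixed unpredictable pair of capacity and demand distribution. For integer travel times, a dynamic program over customer, load and elapsed time runs in pseudopolynomial time, so the binary encoding in Theorem 2 is needed unless P = PSPACE.

Three questions remain. We have not optimized the additive constant in Theorem 1. When the order of the customers may be chosen, Proposition 1 gives a lower bound, but we have no matching upper bound. Finally, it would be useful to know how quickly the price falls as vehicles are added.
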